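\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title[Limit theorems for the mfOU process]{An elementary proof of the limit theorems for the multivariate fractional Ornstein--Uhlenbeck process}
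\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [R.~Dugo, G.~Giorgio, and P.~Pigato. The multivariate fractional Ornstein--Uhlenbeck process. arXiv:2408.03051], estimators of the two cross-correlation parameters of this process are shown to have three asymptotic regimes, according to whether the sum of the Hurst exponents is below, at, or above $3/2$. We give a short proof of all three limit theorems. One Taylor estimate yields the covariance asymptotics, one matrix norm inequality yields both Gaussian regimes, and dominated convergence yields the third. The proof also identifies the limit in the third regime, shows that it is non-Gaussian whenever it is nonzero, and shows that the asymmetry estimator keeps the rate $\sqrt n$ when the two mean reversion speeds agree.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we simplify the asymptotic theory developed by Dugo, Giorgio and Pigato \cite{DGP} for the multivariate fractional Ornstein--Uhlenbeck process (mfOU). Two components of this process, with Hurst exponents $H_1,H_2$, are coupled through a correlation $\rho$ and an asymmetry parameter $\eta$. The main result of \cite{DGP}, stated there as Theorems 3.6, 3.7 and 3.9, concerns moment estimators of $(\rho,\eta)$ built from $n$ equally spaced observations. Put $H=H_1+H_2$. The errors are jointly asymptotically normal at rate $\sqrt n$ if $H<3/2$, and at rate $\sqrt{n/\log n}$ if $H=3/2$. If $H>3/2$, each converges at rate $n^{2-H}$ to the sum of an unspecified double Wiener--It\^o integral and an independent Gaussian variable. Theorem \ref{th:main} below contains these three limit theorems.

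The Gaussian cases come from the following observation. Up to boundary terms, $n$ times each estimator is the scalar product of two Gaussian vectors, with covariance matrices $\Sigma_1,\Sigma_2$. After centering, it is therefore a sum of \emph{independent} variables $\lambda_j(\xi_j^2-1)$, and
\[
\max_j\lambda_j^2\le\|\Sigma_1\|\,\|\Sigma_2\|\le Cn^{(2H_1-1)_++(2H_2-1)_+}.
\]
The right-hand side is $o(n)$ if $H<3/2$ and $o(n\log n)$ if $H=3/2$. So every summand is negligible, and the limit is normal. The dependence between the components plays no role in this bound. For $H>3/2$ we rescale the moving average kernels and pass to the limit under the integral sign. No result of \cite{DGP} and no limit theorem for dependent variables is used.

\emph{Related work:} The Gaussian limits are obtained in \cite{DGP} from the fourth moment theorem and its multivariate version. This requires bounds on four types of fourfold covariance sums, with a case analysis in $(H_1,H_2)$ completed in \cite{G}. The third regime is obtained there from the limits of all cumulants and a structure theorem for limits in the second Wiener chaos. None of these steps is needed here. The central limit theorems of Arcones \cite{Ar} and of Bibinger et al.\ \cite{BYZ} correspond to the smaller range $\max(H_1,H_2)<3/4$. The closest general result we know is that of Nielsen and Pedersen \cite[Theorems 1.2 and 3.1]{NiP}, on products of two moving averages of one L\'evy process. It covers the rate $\sqrt n$, through truncation and the central limit theorem for $m$-dependent sequences. Our reduction to a product of two sequences is the one in their Example 3.3. Sample covariances of multivariate long memory linear processes are studied in \cite{Du}.

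Our tools are classical, and the contribution is their combination into a short proof. For the eigenvalue criterion for quadratic forms see \cite{dJ,BGK}, and for its use on quadratic variations see \cite{IL,Be}. The product $\|\Sigma_1\|\|\Sigma_2\|$ also governs the concentration bounds of Chen and Sanz-Alonso \cite{CS} for independent samples. Taylor expansion against a filter with vanishing moments is standard \cite{IL,AC}. Proving non-central limit theorems by convergence of kernels goes back to \cite{DM,Ta}, and our limit is a two-noise version of the non-symmetric Rosenblatt variable of Maejima and Tudor \cite{MT}.

\medskip

Throughout, $C$ is a constant that may depend on the fixed parameters, $\|\cdot\|$ is the operator norm of a matrix, and $\dto$ is convergence in law. Normal laws may be degenerate.

\medskip

\emph{Outline:} Section \ref{sec:def} describes the process and its covariance. Section \ref{sec:est} states the limit theorems, and Section \ref{sec:sum} is a brief summary. The proofs are in Section \ref{sec:proofs}, where the main theorem is complete by the end of Section \ref{sec:mainproof}. The appendix recalls the definition of the double integral.

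\section{The mfOU process and its main properties}\label{sec:def}

The estimators involve two components at a time, so we work in dimension two.

\subsection{The multivariate fractional Brownian motion}

Let $H_1,H_2\in(0,1)$, $H_{ij}=H_i+H_j$ and $H=H_{12}$. Set $\rho_{ii}=1$, $\eta_{ii}=0$, $\rho_{12}=\rho_{21}=\rho$ and $\eta_{12}=-\eta_{21}=\eta$. The multivariate fractional Brownian motion (mfBm) of \cite{LPS,ACLP} is the continuous centered Gaussian process $(B^1_t,B^2_t)_{t\in\R}$ with
\begin{equation}\label{eq:covB}
\E[B^i_tB^j_u]=w_{ij}(t)+w_{ij}(-u)-w_{ij}(t-u),
\end{equation}
where
\[
w_{ij}(t)=\begin{cases}\frac12(\rho_{ij}+\eta_{ij}\sign t)|t|^{H_{ij}},&H_{ij}\ne1,\\[2pt]
\frac12(\rho_{ij}|t|-\eta_{ij}\,t\log|t|),&H_{ij}=1.\end{cases}
\]
For the non-Gaussian regime we also use its moving average representation (\cite{DP}, \cite[Theorem 8]{ACLP}). If $H_1,H_2\neq\frac12$, there are vectors $m_i^\pm\in\R^2$ such that, jointly in law,
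\begin{equation}\label{eq:MA}
B^i_t=\int_\R\big(\varphi_i(t-x)-\varphi_i(-x)\big)\cdot W(dx),\qquad
\varphi_i(x)=m_i^+x_+^{H_i-\frac12}+m_i^-x_-^{H_i-\frac12},
\end{equation}
where $W$ is a standard $\R^2$-valued white noise.

\subsection{The mfOU process as a filtered mfBm}

\begin{definition}
A \emph{filter} is a finite signed measure $\mu$ on $\R$ with $\mu(\R)=0$ and $\int|u|^3|\mu|(du)<\infty$. Given filters $\mu_1,\mu_2$, we put
\[
X^i_t=\int B^i_{t-u}\,\mu_i(du),\qquad \kappa_i=-\int u\,\mu_i(du).
\]
\end{definition}

Since filters have mass zero, only the last term of \eqref{eq:covB} contributes to the covariance of $X=(X^1,X^2)$. Hence $X$ is a stationary centered Gaussian process, with
\begin{equation}\label{eq:r}
r_{ij}(t):=\E[X^i_tX^j_0]=-\iint w_{ij}(t-u+v)\,\mu_i(du)\mu_j(dv).
\end{equation}

The mfOU process with parameters $\alpha_i,\nu_i>0$ is $Y^i_t=\nu_i\int_{-\infty}^te^{-\alpha_i(t-u)}dB^i_u$. It solves $dY^i_t=-\alpha_iY^i_t\,dt+\nu_i\,dB^i_t$. Integration by parts (see \cite{CKM}) shows that it is the process $X$ given by the filters
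\begin{equation}\label{eq:muY}
\mu^Y_i(du)=\nu_i\big(\delta_0(du)-\alpha_ie^{-\alpha_iu}1_{\{u>0\}}\,du\big),\qquad \kappa_i=\nu_i/\alpha_i.
\end{equation}
We write $r^Y_{ij}$ for its covariances.

\subsection{The covariance function}

Two facts are needed. The first controls large lags, and the second determines the coefficients of the estimators.

\begin{lemma}\label{lem:decay}
For any two filters, $r_{ij}(t)=\kappa_i\kappa_j\,w_{ij}''(t)+O(|t|^{H_{ij}-3})$ as $|t|\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $H\ne1$, $i\ne j$, $s>0$ and $I_{ij}(s)=\int_0^s\int_0^\infty e^{\alpha_iu-\alpha_jv}(u+v)^{H-2}\,dv\,du$. Then
\[
e^{\alpha_is}r^Y_{ij}(s)-r^Y_{12}(0)=\nu_1\nu_2H(H-1)\,\frac{\rho+\eta_{ij}}2\,I_{ij}(s).
\]
\end{lemma}

\section{Estimation of the correlation parameters}\label{sec:est}

\subsection{Low frequency estimator}

Fix an integer $s\ge1$. For $c\in\R^3$ and $n>s$, let
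\begin{align*}
T_n(c)&=\frac{c_1}n\sum_{k=1}^nY^1_kY^2_k+\frac{c_2}n\sum_{k=1}^{n-s}Y^1_{k+s}Y^2_k+\frac{c_3}n\sum_{k=1}^{n-s}Y^1_kY^2_{k+s},\\
\tau(c)&=c_1r^Y_{12}(0)+c_2r^Y_{12}(s)+c_3r^Y_{21}(s),\qquad
\kappa(c)=\frac{\nu_1\nu_2}{\alpha_1\alpha_2}(c_1+c_2+c_3).
\end{align*}
The estimators of \cite[Definition 3.1]{DGP}, which are defined for $H\neq1$, are $\hat\rho_n=T_n(a)$ and $\hat\eta_n=T_n(b)$, where
\[
a=(-\beta_1-\beta_2,\ \beta_1e^{\alpha_1s},\ \beta_2e^{\alpha_2s}),\qquad
b=(\beta_2-\beta_1,\ \beta_1e^{\alpha_1s},\ -\beta_2e^{\alpha_2s}),
\]
and $1/\beta_i=\nu_1\nu_2H(H-1)I_{ij}(s)$ with $j\ne i$. By Lemma \ref{lem:mean}, $\tau(a)=\rho$ and $\tau(b)=\eta$.

We first state a result for arbitrary filters. Define
\[
Q_n=\sum_{k=1}^n\big(X^1_kX^2_k-\E[X^1_kX^2_k]\big),\qquad \gamma(k)=r_{11}(k)r_{22}(k)+r_{12}(k)r_{21}(k),
\]
\[
L=H_1H_2(2H_1-1)(2H_2-1)+\tfrac14H^2(H-1)^2(\rho^2-\eta^2).
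\]
For $H>\frac32$, define also the double Wiener--It\^o integral (see Appendix \ref{app})
\begin{equation}\label{eq:R}
R=I_2(f),\qquad f(x,y)=\int_0^1\varphi_1'(t-x)\,\varphi_2'(t-y)^\top dt.
\end{equation}

\begin{theorem}\label{th:Q}
Let $\mu_1,\mu_2$ be filters and $\kappa=\kappa_1\kappa_2$.
\begin{itemize}
\item[(a)] If $H<\frac32$ or $\kappa=0$, then $Q_n/\sqrt n\dto\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_{k\in\Z}\gamma(k)$ converges absolutely.
\item[(b)] If $H=\frac32$, then $Q_n/\sqrt{n\log n}\dto\mathcal N(0,2L\kappa^2)$.
\item[(c)] If $H>\frac32$, then $Q_n/n^{H-1}\dto\kappa R$, and $\Var R=\frac{2L}{(2H-3)(2H-2)}$.
\end{itemize}
In each case the variances converge to the variance of the limit.
\end{theorem}

The main theorem is a direct consequence.

\begin{theorem}\label{th:main}
For every $c\in\R^3$, Theorem \ref{th:Q} holds for $n(T_n(c)-\tau(c))$ in place of $Q_n$, with $\kappa=\kappa(c)$ and a finite variance $\sigma^2(c)$ in case (a). For $H\ne1$, the error $\varepsilon_n=(\hat\rho_n-\rho,\hat\eta_n-\eta)^\top$ has mean $O(1/n)$ and satisfies the following, where $z=(\kappa(a),\kappa(b))^\top$.
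\begin{itemize}
\item[(a)] If $H<\frac32$, then $\Lambda=\lim_n n\,\E[\varepsilon_n\varepsilon_n^\top]$ exists and $\sqrt n\,\varepsilon_n\dto\mathcal N(0,\Lambda)$.
\item[(b)] If $H=\frac32$, then $\frac n{\log n}\E[\varepsilon_n\varepsilon_n^\top]\to2Lzz^\top$ and $\sqrt{n/\log n}\;\varepsilon_n\dto\mathcal N(0,2Lzz^\top)$.
\item[(c)] If $H>\frac32$, then $n^{2-H}\varepsilon_n\dto Rz$.
\end{itemize}
\end{theorem}

The proof does not need the limiting variances to be positive. The next result says exactly when they are. It involves the coherence $C_{12}\in[0,1]$ of the mfBm, recalled in \eqref{eq:coh}.

\begin{proposition}\label{prop:pos}\leavevmode
\begin{itemize}
\item[(i)] Let $c\ne0$, and suppose that $H<\frac32$ or $\kappa(c)=0$. Then $\sigma^2(c)>0$, unless $B^2=\pm B^1$, $\alpha_1=\alpha_2$ and $c_1=c_2+c_3=0$. In that case $T_n(c)$ is identically zero.
\item[(ii)] If $H>1$, then $\kappa(a)>0$, and $\kappa(b)=0$ if and only if $\alpha_1=\alpha_2$.
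\item[(iii)] If $H=\frac32$, then $L\geq 0$, with equality if and only if $\rho=0$ and $C_{12}=1$.
\item[(iv)] If $H>\frac32$, then $R$ is nonzero and non-Gaussian.
\end{itemize}
\end{proposition}

\subsection{High frequency estimator}

The same tools give the central limit theorem for the second estimator of $\rho$ in \cite{DGP}. With time step $\Delta=\Delta_n$, this is
\[
\tilde\rho_n=\frac1{\nu_1\nu_2n\Delta^H}\sum_{k=1}^n\big(Y^1_{k\Delta}-Y^1_{(k-1)\Delta}\big)\big(Y^2_{k\Delta}-Y^2_{(k-1)\Delta}\big).
\]
The following is \cite[Theorem 3.15]{DGP} without the hypothesis $n\Delta\to\infty$. The value $H=1$ is excluded from the high frequency analysis there as well.

\begin{theorem}\label{th:hf}
Let $H<\frac32$, $H\ne1$, $n\Delta^2\to0$ and $n\Delta^{4-2H}\to0$. Then $\sqrt n(\tilde\rho_n-\rho)\dto\mathcal N(0,\sigma^2)$, where $\sigma^2$ is the variance in Theorem \ref{th:Q}(a) for $\mu_1=\mu_2=\delta_0-\delta_1$. Moreover $\sigma^2>0$.
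\end{theorem}

\subsection{Comments}

\begin{remark}[The non-Gaussian limit]
Theorem \ref{th:main}(c) is \cite[Theorem 3.9]{DGP} with joint convergence, explicit kernels and no Gaussian summand. The possibility of a normal limit for special values of $(\rho,\eta)$ is left open in \cite{DGP}. Proposition \ref{prop:pos} rules it out, apart from the zero limit of $n^{2-H}(\hat\eta_n-\eta)$ when $\alpha_1=\alpha_2$.
\end{remark}

\begin{remark}[Equal mean reversion]
If $\alpha_1=\alpha_2$, then $\kappa(b)=0$, so $\sqrt n(\hat\eta_n-\eta)$ is asymptotically normal for \emph{every} $H\ne1$. The simulations in \cite{DGP} use $\alpha_1=\alpha_2$, and they do show $\hat\eta_n$ converging faster than the rate $n^{2-H}$.
\end{remark}

\begin{remark}[Positivity of the variances]
In \cite[Theorems 3.6 and 3.7]{DGP} the limiting variances are written as strictly positive. Proposition \ref{prop:pos} proves this whenever it is true. It fails for $\hat\eta_n$ when $Y^1$ and $Y^2$ are proportional, for $\hat\eta_n$ when $H=\frac32$ and $\alpha_1=\alpha_2$, and for both estimators when $H=\frac32$, $\rho=0$ and $C_{12}=1$.
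\end{remark}

\section{Summary and outlook}\label{sec:sum}

The low frequency estimators are, up to boundary terms, averages of products of two filtered components of a mfBm. Their regime is decided by $H$ and by the first moments of the two filters. Theorem \ref{th:Q} therefore applies equally to any finite combination of lagged sample cross-covariances, of the mfOU process or of the increments of the mfBm. As in \cite{DGP}, the marginal parameters are taken as known. We do not address the effect of estimating them, or the high frequency estimator of $\eta$.

\section{Proofs and technical results}\label{sec:proofs}

\subsection{The covariance}

Let $\phi$ be continuous on $\R$, smooth away from $0$, and positively homogeneous of degree $p>0$. For every integer $m\ge p$,
\begin{equation}\label{eq:taylor}
\Big|\phi(t-u)-\sum_{l=0}^{m-1}\frac{(-u)^l}{l!}\phi^{(l)}(t)\Big|\le C|u|^m|t|^{p-m}\qquad(t\ne0,\ u\in\R).
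\end{equation}
Indeed, both sides are homogeneous of degree $p$ in $(t,u)$, so we may take $|t|=1$. For $|u|\le\frac12$ the bound is Taylor's formula, and for $|u|>\frac12$ each term on the left is at most $C|u|^m$. The same proof works for $\phi(t)=t\log|t|$ with $p=1$ and $m=3$, because $\phi(\lambda t)-\lambda\phi(t)$ is linear in $t$ and linear functions leave no remainder.

\begin{proof}[Proof of Lemma \ref{lem:decay}]
In \eqref{eq:r}, expand $w_{ij}(t-(u-v))$ by \eqref{eq:taylor} with $m=3$. The integrals of $1$, $u-v$ and $(u-v)^2$ against $\mu_i(du)\mu_j(dv)$ are $0$, $0$ and $-2\kappa_i\kappa_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Write $w=w_{ij}$ and $r=r^Y_{ij}$. By \eqref{eq:r} and \eqref{eq:muY},
\begin{equation}\label{eq:rh}
\begin{aligned}
r(t)&=\nu_i\Big(h(t)-\alpha_i\int_{-\infty}^te^{-\alpha_i(t-u)}h(u)\,du\Big),\\
h(t)&=\nu_j\Big(\alpha_j\int_0^\infty e^{-\alpha_jv}w(t+v)\,dv-w(t)\Big).
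\end{aligned}
\end{equation}
For $t>0$, differentiation and an integration by parts give
\[
\big(e^{\alpha_it}r(t)\big)'=\nu_ie^{\alpha_it}h'(t)=\nu_1\nu_2\int_0^\infty e^{\alpha_it-\alpha_jv}w''(t+v)\,dv .
\]
Since $r$ is continuous, integrating over $(0,s)$ proves the claim.
\end{proof}

\subsection{The three limit theorems}\label{sec:mainproof}

\begin{lemma}\label{lem:quad}
Let $U_1,U_2$ be jointly Gaussian centered vectors in $\R^n$, with covariance matrices $\Sigma_1,\Sigma_2$. Let $Q=U_1\cdot U_2-\E[U_1\cdot U_2]$. Then $\Var Q\le2\|\Sigma_1\|\tr\Sigma_2$, and for $\theta\in\R$,
\[
\E e^{\ii\theta Q}=\exp\big(-\tfrac12\theta^2\Var Q+\zeta\big),\qquad
|\zeta|\le|\theta|^3\sqrt{\|\Sigma_1\|\|\Sigma_2\|}\,\Var Q .
\]
\end{lemma}

\begin{proof}
Write $U_i=A_i\xi$ with one standard Gaussian vector $\xi$, so that $\Sigma_i=A_iA_i^\top$. Let $\lambda_j$ be the eigenvalues of the symmetric part of $A_1^\top A_2$. After a rotation of $\xi$, we have $Q=\sum_j\lambda_j(\xi_j^2-1)$. Moreover
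\[
\max_j|\lambda_j|\le\|A_1\|\|A_2\|=\sqrt{\|\Sigma_1\|\|\Sigma_2\|},\qquad
\Var Q=2\sum_j\lambda_j^2\le2\|A_1^\top A_2\|_{\rm HS}^2\le2\|\Sigma_1\|\tr\Sigma_2 .
\]
By independence, $\E e^{\ii\theta Q}=\exp\sum_j\psi(\theta\lambda_j)$ with $\psi(x)=-\ii x-\frac12\log(1-2\ii x)$. Since $|\psi'''|\le8$ on $\R$, we have $|\psi(x)+x^2|\le\frac43|x|^3$. It remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:Q}]
\emph{Step 1: the variance.} The formula for the product of four Gaussian variables gives $\Cov(X^1_kX^2_k,X^1_0X^2_0)=\gamma(k)$. Thus
\[
\Var Q_n=\sum_{|k|<n}(n-|k|)\gamma(k).
\]
By Lemma \ref{lem:decay}, $\gamma(k)=O(|k|^{2H-4})$, and for $H\ge\frac32$,
\[
\gamma(k)=\kappa^2L|k|^{2H-4}+O(|k|^{2H-5}).
\]
The last error term is summable. Let $v_n$ be $n$, $n\log n$ and $n^{2H-2}$ in cases (a), (b) and (c). Then $\Var Q_n/v_n$ converges, respectively, to
\[
\sum_{k\in\Z}\gamma(k),\qquad 2\kappa^2L,\qquad 2\kappa^2L\int_0^1(1-x)x^{2H-4}dx=\frac{2\kappa^2L}{(2H-3)(2H-2)}.
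\]

\emph{Step 2: cases (a) and (b).} Let $\Sigma_i$ be the covariance matrix of $(X^i_1,\dots,X^i_n)$. Put $d_i=(2H_i-1)_+$ if $\kappa_i\ne0$, and $d_i=0$ otherwise. The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:norm}
\|\Sigma_i\|\le\sum_{|k|<n}|r_{ii}(k)|\le Cn^{d_i}.
\end{equation}
(For $H_i=\frac12$, note that $w_{ii}''=0$ away from $0$.) The sum $d_1+d_2$ equals $2H-2$ if both terms are positive, and is less than $1$ otherwise. Hence $\|\Sigma_1\|\|\Sigma_2\|=o(v_n)$ in both cases. Apply Lemma \ref{lem:quad} with $\theta/\sqrt{v_n}$ in place of $\theta$. By Step 1, $\zeta\to0$, and the characteristic functions converge to the stated Gaussian ones.

\emph{Step 3: case (c).} Here $H_1,H_2>\frac12$. Integrating \eqref{eq:MA} against $\mu_i$ gives
\[
X^i_k=\int g_i(k-x)\cdot W(dx),\qquad g_i(x)=\int\varphi_i(x-u)\,\mu_i(du).
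\]
The function $g_i$ is locally bounded, so \eqref{eq:taylor} with $m=1$ and $m=2$ yields
\begin{equation}\label{eq:g}
|g_i(x)|\le C(1+|x|)^{H_i-\frac32},\qquad g_i(x)=\kappa_i\varphi_i'(x)+O(|x|^{H_i-\frac52}).
\end{equation}
By the scaling property of white noise, $Q_n/n^{H-1}$ has the law of $I_2(f_n)$, where
\[
f_n(x,y)=\int_0^1g_{1,n}(t,x)\,g_{2,n}(t,y)^\top dt,\qquad g_{i,n}(t,x)=n^{\frac32-H_i}g_i(\lceil nt\rceil-nx).
\]
We have $1+|\lceil nt\rceil-nx|\ge n|t-x|$, and $\varphi_i'$ is homogeneous of degree $H_i-\frac32$. So \eqref{eq:g} shows that, for $t\ne x$,
\[
|g_{i,n}(t,x)|\le C|t-x|^{H_i-\frac32},\qquad g_{i,n}(t,x)\to\kappa_i\varphi_i'(t-x).
\]
In particular $|f_n|\le CD$ and $|f|\le CD$, where
\[
D(x,y)=\int_0^1|t-x|^{H_1-\frac32}|t-y|^{H_2-\frac32}dt .
\]
Since $-1<H_i-\frac32<-\frac12$, a change of variable shows that $\int_\R(|t-x||t'-x|)^{H_i-3/2}dx$ is a finite multiple of $|t-t'|^{2H_i-2}$. Therefore
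\[
\iint_{\R^2}D^2=C\iint_{[0,1]^2}|t-t'|^{2H-4}dt\,dt'<\infty .
\]
Dominated convergence in $t$ gives $f_n\to\kappa f$ wherever $D<\infty$. Dominated convergence in $(x,y)$ then gives $f_n\to\kappa f$ in $L^2$. Hence $I_2(f_n)\to\kappa R$ in mean square. The value of $\Var R$ follows from Step 1, applied to any filters with $\kappa\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $X^1=Y^1$ and $X^2_t=c_1Y^2_t+c_2Y^2_{t-s}+c_3Y^2_{t+s}$. The corresponding filters are
\begin{equation}\label{eq:filters}
\mu_1=\mu_1^Y,\qquad\mu_2=(c_1\delta_0+c_2\delta_s+c_3\delta_{-s})*\mu_2^Y .
\end{equation}
We have $\kappa_1\kappa_2=\kappa(c)$ and $\E[X^1_0X^2_0]=\tau(c)$. The sum $\sum_{k=1}^nX^1_kX^2_k$ differs from $nT_n(c)$ by $2s$ boundary terms, each of the form $c_2Y^1_kY^2_{k-s}$ or $c_3Y^1_kY^2_{k+s}$. So $n(T_n(c)-\tau(c))-Q_n$ is bounded in $L^2$. This proves the first assertion, together with convergence of second moments and the bound on the mean.

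Finally, $T_n$, $\tau$ and $\kappa$ are linear in $c$. Take $c=xa+yb$ with $x,y\in\R$. The joint limits follow from the Cram\'er--Wold device, and the mixed second moments by polarization.
\end{proof}

\subsection{Non-degeneracy of the limits}\label{sec:pos}

Here we use the spectral description of the mfBm \cite[Theorem 7 and Proposition 9]{ACLP}. There is a Hermitian positive semidefinite matrix $M$ such that
\begin{equation}\label{eq:spec}
\E[B^i_tB^j_u]=\int_\R(e^{\ii tx}-1)(e^{-\ii ux}-1)|x|^{-H_{ij}-1}M_{ij}(x)\,dx,
\end{equation}
where $M(x)=M$ for $x>0$ and $M(x)=\overline M$ for $x<0$. For $H\ne1$, the admissible parameters are those with
\begin{equation}\label{eq:coh}
C_{12}:=\frac{\Gamma(H+1)^2\big(\rho^2\sin^2\frac{\pi H}2+\eta^2\cos^2\frac{\pi H}2\big)}{\Gamma(2H_1+1)\Gamma(2H_2+1)\sin\pi H_1\sin\pi H_2}\le1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
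(i) Let $\hat\mu(x)=\int e^{-\ii ux}\mu(du)$. By \eqref{eq:spec}, $X$ has the positive semidefinite spectral density
\[
S_{ij}(x)=\hat\mu_i(x)\overline{\hat\mu_j(x)}\,|x|^{-H_{ij}-1}M_{ij}(x),
\]
and $(X_k)_{k\in\Z}$ has spectral density $F(x)=\sum_{m\in\Z}S(x+2\pi m)$. The Fej\'er means $F^{(n)}$ of $F$ are positive semidefinite and converge to $F$ a.e. By Parseval's identity,
\[
\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\gamma(k)=2\pi\int_{-\pi}^\pi\Big(\det F^{(n)}+2\big(\Re F^{(n)}_{12}\big)^2\Big)dx .
\]
Suppose that $\sigma^2=0$. Fatou's lemma gives $\det F=0$ and $\Re F_{12}=0$ a.e. A null vector of $F(x)$ is a null vector of every $S(x+2\pi m)$. For the filters \eqref{eq:filters} we have $S_{11},S_{22}>0$ a.e. It follows that $\det M=0$, so that $M_{12}\neq0$, and that the ratio
\[
\frac{S_{12}(x)}{S_{11}(x)}=\frac{\nu_2P(x)}{\nu_1M_{11}}\cdot\Big[\frac{\alpha_1-\ii x}{\alpha_2-\ii x}\,|x|^{H_1-H_2}M_{12}(x)\Big],\qquad P(x)=c_1+c_2e^{\ii sx}+c_3e^{-\ii sx},
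\]
is $2\pi$-periodic a.e. Since $P$ is periodic and nonzero a.e., the bracket is periodic too. Letting $x\to+\infty$ forces $H_1=H_2$. The bracket then has a limit at $+\infty$, so it is constant. Hence $\alpha_1=\alpha_2$ and $M$ is real of rank one, which means that $B^2=\pm B^1$.

Now $F_{12}=\pm(\nu_2/\nu_1)PF_{11}$, so $\Re P=0$, that is, $c_1=c_2+c_3=0$. In this case $Y^2=\pm(\nu_2/\nu_1)Y^1$ and $T_n(c)=0$.

(ii) Put $\theta_i=\beta_i(e^{\alpha_is}-1)>0$. The entries of $a$ sum to $\theta_1+\theta_2$, and those of $b$ to $\theta_1-\theta_2$. For $j\ne i$,
\[
\frac1{\theta_i}=\frac{\nu_1\nu_2H(H-1)}{\alpha_1\alpha_2}\,\E\big[(U_i+V_j)^{H-2}\big],
\]
where $U_i$ has density proportional to $e^{\alpha_iu}$ on $[0,s]$, and $V_j$ is an independent exponential variable of rate $\alpha_j$. If $\alpha_1=\alpha_2$, then $\theta_1=\theta_2$. If, say, $\alpha_1>\alpha_2$, then $U_1$ and $V_2$ are stochastically strictly larger than $U_2$ and $V_1$ respectively, so $\theta_1>\theta_2$.

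(iii) Let $K=H_1H_2(2H_1-1)(2H_2-1)>0$. As $(2H_1-1)+(2H_2-1)=1$, the reflection formula shows that the denominator in \eqref{eq:coh} is $2\pi K$. Thus $KC_{12}=\frac9{64}(\rho^2+\eta^2)$, and $L=K(1-C_{12})+\frac9{32}\rho^2$.

(iv) By Appendix \ref{app}, it suffices to show that the symmetrization $\tilde f$ is nonzero. It is continuous near the four points of $\{-1,2\}^2$. Put $u_i(-1)=\varphi_i'(1)$ and $u_i(2)=\varphi_i'(-1)$. The substitution $t\mapsto1-t$ gives $D(-1,2)=D(2,-1)$, so at these four points
\[
2\tilde f(x,y)=D(x,y)\big(u_1(x)u_2(y)^\top+u_2(x)u_1(y)^\top\big).
\]
Up to positive factors, these are the four blocks of $u_1u_2^\top+u_2u_1^\top$, where $u_i=(u_i(-1),u_i(2))\in\R^4$. Each $u_i$ is nonzero, because $B^i$ is. The squared Hilbert--Schmidt norm of this matrix is $2|u_1|^2|u_2|^2+2(u_1\cdot u_2)^2>0$.
\end{proof}

\subsection{The high frequency estimator}

\begin{proof}[Proof of Theorem \ref{th:hf}]
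\emph{The bias.} Take $(i,j)=(1,2)$ in \eqref{eq:rh}. The functions $h+\nu_2w$ and $r+\nu_1\nu_2w$ are $C^1$ on $\R$, and the second has derivative $q=\nu_1\alpha_2h-\alpha_1r$. Hence $q(t)-q(0)=O(|t|+|t|^H)$ near $0$, and
\[
\E\tilde\rho_n=\frac{2r(0)-r(\Delta)-r(-\Delta)}{\nu_1\nu_2\Delta^H}
=\rho-\int_0^\Delta\frac{q(t)-q(-t)}{\nu_1\nu_2\Delta^H}\,dt=\rho+O(\Delta^{2-H}+\Delta).
\]
The bias is therefore $o(n^{-1/2})$.

\emph{The fluctuations.} By the Langevin equation, $n\tilde\rho_n=(G^1-Z^1)\cdot(G^2-Z^2)$, where for $1\le k\le n$,
\[
G^i_k=\frac{B^i_{k\Delta}-B^i_{(k-1)\Delta}}{\Delta^{H_i}},\qquad
Z^i_k=\frac{\alpha_i}{\nu_i\Delta^{H_i}}\int_{(k-1)\Delta}^{k\Delta}Y^i_t\,dt,\qquad \Var Z^i_k\le C\Delta^{2-2H_i}.
\]
By self-similarity, the law of $(G^1,G^2)$ does not depend on $\Delta$. So Theorem \ref{th:Q}(a), with $\mu_1=\mu_2=\delta_0-\delta_1$, applies to the centered $G^1\cdot G^2$. It remains to check that the other three products have variance $o(n)$.

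First, $\E[(Z^1\cdot Z^2)^2]\le Cn^2\Delta^{4-2H}=o(n)$. Next, Lemma \ref{lem:quad} and \eqref{eq:norm} give
\[
n^{-1}\Var(G^1\cdot Z^2)\le Cn^{(2H_1-1)_+}\Delta^{2-2H_2}.
\]
This tends to zero if $H_1\le\frac12$. If $H_1>\frac12$, use $n\le\Delta^{2H-4}$, valid for large $n$, to bound it by $C\Delta^{(2-2H_1)(3-2H)}\to0$. The product $Z^1\cdot G^2$ is handled symmetrically.

\emph{Positivity.} Suppose that $\sigma^2=0$. As in the proof of Proposition \ref{prop:pos}(i), we get $\Re F_{12}=0$ and $\det M=0$, and $S_{12}/S_{11}=|x|^{H_1-H_2}M_{12}(x)/M_{11}$ is periodic. This forces $B^2=\pm B^1$. But then $\Re F_{12}=\pm F_{11}\ne0$, a contradiction.
\end{proof}

\appendix

\section{Double Wiener--It\^o integrals}\label{app}

For $g,h\in L^2(\R;\R^2)$, write $W(g)=\int g\cdot dW$ and $(g\otimes h)(x,y)=g(x)h(y)^\top$. The double integral $I_2$ is the continuous linear map from $L^2(\R^2;\R^{2\times2})$ to square integrable random variables determined by
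\[
I_2(g\otimes h)=W(g)W(h)-\E[W(g)W(h)].
\]
It satisfies $\E[I_2(f)^2]=2\|\tilde f\|_{L^2}^2$, where $\tilde f(x,y)=\frac12\big(f(x,y)+f(y,x)^\top\big)$; see \cite[Section 2.7]{NP}. If $\lambda_j$ are the eigenvalues of the operator with kernel $\tilde f$, then $I_2(f)=\sum_j\lambda_j(\xi_j^2-1)$ with independent standard Gaussian variables $\xi_j$. Its fourth cumulant is $48\sum_j\lambda_j^4$, so it is non-Gaussian whenever $\tilde f\ne0$. The law depends only on the $\lambda_j$. It is therefore also the law of the double integral of a scalar kernel in $L^2(\R^2;\R)$, which is the form used in \cite{DGP}.

\end{document}
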